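# A UNIFORMLY CONVEX BANACH SPACE IN WHICH NO EQUIVALENT NORM HAS A QUASI-SYMMETRIC BREGMAN DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a separable, uniformly convex and uniformly smooth Banach space on which no continuous, coercive and Gâteaux differentiable convex function has a Bregman distance that is symmetric up to a constant factor. Consequently, the Browder–Petryshyn averaging principle fails for demigeneralized mappings in this space under every equivalent smooth and strictly convex norm. The same method shows that every sequence of finite connected graphs with bounded degrees and girth tending to infinity embeds coarsely into a uniformly convex Banach space. In particular, there are expanders which are not super-expanders.

2020 *Mathematics Subject Classification.* 46B03, 46B20, 46B85, 47H09.

*Key words and phrases.* Bregman distance, demigeneralized mapping, superreflexive space, renorming, free group, expander.

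## 1. Introduction

Consider a mapping $U$ from a closed convex subset $C$ of a real Hilbert space into that space. Suppose that $U$ is a $k$-strict pseudo-contraction, that is, $0\le k<1$ and
$$\|Ux-Uy\|^2\le\|x-y\|^2+k\|(x-Ux)-(y-Uy)\|^2,\quad \forall x,y\in C.$$
Browder and Petryshyn [5] observed that $(1-\lambda)I+\lambda U$ is then nonexpansive for $0<\lambda\le1-k$. Thus averaging reduces strict pseudo-contractions to nonexpansive mappings.

In a smooth Banach space $E$ with duality mapping $J$, the squared distance is usually replaced by
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
For $\eta<1$ and $s\ge0$, a mapping $U:C\to E$ with nonempty fixed point set $F(U)$ is $(\eta,s)$-demigeneralized [18, 19] if
$$2\langle x-q,Jx-JUx\rangle\ge(1-\eta)\phi(x,Ux)+s\phi(Ux,x),\quad\forall x\in C,\ q\in F(U).\tag{1.1}$$
When $s=0$ it is called $\eta$-demigeneralized. Takahashi [18] proved a strong convergence theorem for two demiclosed mappings of this kind in every uniformly convex and uniformly smooth Banach space.

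Two terms appear on the right of (1.1) because $\phi$ is not symmetric. More generally, a Gâteaux differentiable convex function $f$ has the Bregman distance
$$D_f(x,y)=f(x)-f(y)-\langle x-y,f'(y)\rangle ,$$
and $\phi=D_f$ for $f=\|\cdot\|^2$. We call $D_f$ *quasi-symmetric* if, for some $K\ge1$,
$$D_f(x,y)\le K\,D_f(y,x),\quad\forall x,y\in E.\tag{1.2}$$
This means that the symmetry coefficient of Bauschke, Bolte and Teboulle [3] is positive. We shall see in Theorem 4.1 that, in a smooth, strictly convex and reflexive space, the averaging principle extends to demigeneralized mappings exactly when $\phi$ is quasi-symmetric.

Quasi-symmetry holds for $\phi$ in spaces which are 2-uniformly convex and 2-uniformly smooth [2, Corollary 2.10]. It also holds for $f=\|\cdot\|^p$ on $L^p$, $1<p<\infty$, as one sees by integrating the scalar inequality. For general moduli of power type there is a weaker, Hölder type comparison on bounded sets [2, Proposition 2.9]. In the other direction, quasi-symmetry of $\phi$ forces uniform convexity and uniform smoothness; see the remark after Theorem 4.1. The spaces which can be given these two properties are known.

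**Theorem 1.1** ([1, 7]). *A Banach space has an equivalent norm which is both uniformly convex and uniformly smooth if and only if it is superreflexive.*

Pisier [14] showed that a modulus of power type can always be obtained. It is therefore natural to ask whether every superreflexive space can be renormed so that $\phi$ becomes quasi-symmetric.

In this paper we answer this question in the negative. Theorem 3.5 gives a uniformly convex and uniformly smooth space on which (1.2) fails for every continuous, coercive and Gâteaux differentiable convex function. Coercivity excludes degenerate examples such as $\|Tx\|^2$, where $T$ is a bounded injection into a Hilbert space.

The construction has a second consequence. Every sequence of finite connected graphs with bounded degrees and girth tending to infinity embeds coarsely into a uniformly convex space (Theorem 4.3). Lafforgue [10] and Mendel and Naor [12] constructed super-expanders, which admit no such embedding. Our theorem shows that not every expander is a super-expander and that not every superreflexive space is uniformly curved. These questions are discussed in [12] and [15], and we know of no earlier answer to them. For CAT(0) targets, embeddings of expanders of large girth were obtained by Kondo [9], following Gromov.

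The proof first constructs a norm on functions on a free group and then transfers it to graphs of large girth. It uses several known ideas. The vectors in Lemma 2.4 are a form of the uniformly bounded representations of Pytlik and Szwarc [16], and integration over such a family goes back to [6, 16]. The counting function in Section 3 is a symmetric variant of those of Brooks [4]. The averages over many scales in Lemmas 3.1 and 3.2 are in the spirit of real interpolation and of concentration-compactness arguments.

## 2. Preliminaries

Vector spaces are real unless the contrary is stated. A function $f$ on a Banach space is *coercive* if $f(x)\to\infty$ as $\|x\|\to\infty$.

A seminorm $q$ is *Hilbertian* if it satisfies the parallelogram law. For this it suffices that
$$q(x+y)^2+q(x-y)^2\le 2q(x)^2+2q(y)^2$$
for all $x,y$, since the substitution $(x,y)\mapsto(x+y,x-y)$ gives the reverse inequality. In particular, if $q_1$ and $q_2$ are Hilbertian, then so is
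$$x\mapsto\inf\{q_1(x_1)^2+q_2(x_2)^2:x=x_1+x_2\}^{1/2}.$$

We call a seminorm $p$ *$(N,B)$-Hilbertian* if every subspace of dimension at most $N$ carries a Hilbertian seminorm $q$ with $q\le p\le Bq$ on that subspace. Two facts follow directly from the definition.

**(P1)** If the seminorms $p_i$ are $(N,B)$-Hilbertian and the maps $T_i$ are linear, then $x\mapsto(\sum_ip_i(T_ix)^2)^{1/2}$ is $(N,B)$-Hilbertian on the space where it is finite.

**(P2)** If $p$ is $(N,B)$-Hilbertian and a seminorm $p'$ satisfies $\alpha p\le p'\le\alpha'p$ with $0<\alpha\le\alpha'$, then $p'$ is $(N,B\alpha'/\alpha)$-Hilbertian.

**Lemma 2.1.** *Let $N=2^j$ with $j>16B^2$. A Banach space whose norm is $(N,B)$-Hilbertian is superreflexive.*

*Proof.* Suppose that it is not. By a theorem of James [8], there are $x_1,\dots,x_N$ in the unit ball and $x_1^*,\dots,x_N^*$ in the dual unit ball such that $\langle x_k,x_i^*\rangle$ equals $1/2$ for $i\le k$ and $0$ for $i>k$. Take a Hilbertian $q$ with $q\le\|\cdot\|\le Bq$ on the span of the $x_k$.

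For a dyadic interval $I\subset\{1,\dots,N\}$, let $m_I$ be the mean of the $x_k$ with $k\in I$. If $I'$ and $I''$ are the halves of $I$, then $\|m_{I'}-m_{I''}\|\ge1/2$. Hence
$$\tfrac12\big(q(m_{I'})^2+q(m_{I''})^2\big)\ge q(m_I)^2+\frac1{16B^2}.$$
Iterating, we get $1\ge N^{-1}\sum_kq(x_k)^2\ge j/(16B^2)$, a contradiction. $\square$

**For the rest of the paper, $N$ is fixed as in Lemma 2.1 for $B=320$.**

**Lemma 2.2.** *There is $\varepsilon_0>0$ such that every norm satisfying*
$$\|x+y\|^2+\|x-y\|^2\le2(1+\varepsilon_0)(\|x\|^2+\|y\|^2)$$
*for all $x,y$ is $(N,2)$-Hilbertian.*

*Proof.* Otherwise there are counterexamples of one fixed dimension, at most $N$, with $\varepsilon_0\to0$. A subsequence converges in the Banach–Mazur compactum. Its limit satisfies the parallelogram law and has distance at least $2$ from Euclidean space, which is impossible. $\square$

**Lemma 2.3** ([17]). *Let $\iota$ be a mapping of a set into a Hilbert space and let $t>0$. Then there are unit vectors $\xi_x$ in a Hilbert space such that $\langle\xi_x,\xi_y\rangle=\exp(-t\|\iota(x)-\iota(y)\|^2)$ for all $x,y$.*

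Let $G$ be a free group of finite rank with identity $1$. We write $|x|$ for the length of the reduced word $x$, and $G_r=\{x:|x|\le r\}$. The Cayley tree of $G$ has the metric $d(x,y)=|x^{-1}y|$.

For a set $V$, the space of finitely supported real functions on $V$ is $c_{00}(V)$, with unit vectors $e_v$. The group $G$ acts on $c_{00}(G)$ by $ge_x=e_{gx}$. A norm $p$ is *invariant* if $p(gh)=p(h)$ for all $g$ and $h$. We put $\langle h,\Psi\rangle=\sum_xh(x)\Psi(x)$.

The point of the next lemma is that a Gaussian factor, which is square summable on $G$, can be inserted at a cost independent of its width $n$.

**Lemma 2.4.** *Let $n\in\mathbb N$ and $\varepsilon\ge0$. Let $\xi_x$, $x\in G$, be unit vectors in a Hilbert space $H$. Suppose that $\kappa(x,y)=\langle\xi_x,\xi_y\rangle$ satisfies $|\kappa(gx,gy)-\kappa(x,y)|\le\varepsilon$ for all $g,x,y$. Then there is a Hilbertian seminorm $q$ on $c_{00}(G)$ with the following properties:*

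1. *$q(e_x)=1$ for all $x$;*
2. *$q(gh)^2\le25q(h)^2+\varepsilon\|h\|_1^2$ for all $g$ and $h$;*
3. *for all $\sigma\ge0$ and all $h$,*
$$\Big|\sum_xh(x)\kappa(x,1)\exp\Big(\frac{2\sigma|x|}{n}-\frac{|x|^2}{n^2}\Big)\Big|\le4e^{2\sigma^2}q(h);$$
4. *if $\kappa\equiv1$, then $q(e_x-e_y)^2\le6/n$ whenever $d(x,y)=1$.*

*Proof.* For real $s\neq0$ put
$$\zeta=\zeta(s)=|s|e^{i\,\mathrm{sgn}(s)\pi/3},\qquad z=z(s)=e^{-2\zeta/n}.$$
Then $|z|=e^{-|s|/n}$. The identity $1-e^{-w}=\int_0^1we^{-tw}dt$ and the relation $|\zeta|=2\operatorname{Re}\zeta$ give
$$|1-z|\le2(1-|z|),\qquad|1-z^2|\le2(1-|z|^2).\tag{2.1}$$
Let $\omega$ be an end of the Cayley tree, and let $x=x_0,x_1,\dots$ be the ray from $x$ to $\omega$. Define
$$b_x^\omega=(1-|z|^2)^{1/2}\sum_{j\ge0}z^je_{x_j},\qquad B_{\omega,z}h=\sum_xh(x)\,b^\omega_x\otimes\xi_x .$$
Each $b_x^\omega$ is a unit vector of complex $\ell_2(G)$. The map $B_{\omega,z}$ takes values in $\ell_2(G;H_{\mathbb C})$, where $H_{\mathbb C}$ is the complexification of $H$.

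We first show that, for any two ends $\omega\ne\omega'$,
$$\|B_{\omega',z}h\|\le5\|B_{\omega,z}h\|.\tag{2.2}$$
Let $(v_k)_{k\in\mathbb Z}$ be the line from $\omega'$ to $\omega$. The two rays from a vertex coincide until they reach this line, so the two functions in (2.2) agree off the line. Put
$$y_k=(1-|z|^2)^{1/2}\sum h(x)z^{d(x,v_k)}\xi_x,$$
where the sum is over those $x$ whose nearest point on the line is $v_k$. Then
$$B_{\omega,z}h(v_k)=\sum_{j\ge0}z^jy_{k-j},\qquad B_{\omega',z}h(v_k)=\sum_{j\ge0}z^jy_{k+j}.$$
The second sequence is obtained from the first by the Fourier multiplier $(1-zw)/(1-z\bar w)$, $|w|=1$. Since $|1-z\bar w|=|1-\bar zw|\ge1-|z|$, it follows from (2.1) that the modulus of this multiplier is at most
$$1+\frac{|z-\bar z|}{1-|z|}\le5.$$
Plancherel's theorem gives (2.2).

Now fix $\omega$ and define
$$q(h)^2=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\|B_{\omega,z(s)}h\|^2e^{-s^2/2}\,ds .$$
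This seminorm is Hilbertian and satisfies (1). Moreover,
$$\|B_{\omega,z}(gh)\|^2=\sum_{x,y}h(x)h(y)\kappa(gx,gy)\langle b_x^{g^{-1}\omega},b_y^{g^{-1}\omega}\rangle\le\|B_{g^{-1}\omega,z}h\|^2+\varepsilon\|h\|_1^2 .$$
Together with (2.2), this gives (2).

To prove (3), let $[\cdot,\cdot]$ be the complex bilinear extension of the inner product of $\ell_2(G;H)$. The rays from $x$ and from $1$ merge at a vertex of the geodesic between these points. Hence
$$[B_{\omega,z}e_x,B_{\omega,z}e_1]=\frac{1-|z|^2}{1-z^2}\,\kappa(x,1)z^{|x|}.$$
By (2.1), we obtain
$$\Big|\sum_xh(x)\kappa(x,1)z^{|x|}\Big|\le2\|B_{\omega,z}h\|.\tag{2.3}$$
Let $\Gamma$ be the contour $s\mapsto\zeta(s)$. Since $\operatorname{Re}\zeta^2\le-|\zeta|^2/2$ for $\pi/3\le|\arg\zeta|\le\pi/2$, we may deform $\Gamma$ to the imaginary axis. This gives
$$\int_\Gamma e^{\zeta^2-2t\zeta}d\zeta=i\sqrt\pi\,e^{-t^2},\quad\forall t\in\mathbb R.$$
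Taking $t=|x|/n-\sigma$, we get
$$\exp\Big(\frac{2\sigma|x|}n-\frac{|x|^2}{n^2}\Big)=\frac{e^{\sigma^2}}{i\sqrt\pi}\int_\Gamma e^{\zeta^2+2\sigma\zeta}z^{|x|}\,d\zeta .$$
By (2.3) and the Cauchy–Schwarz inequality, the left side of (3) is at most
$$\frac{2e^{\sigma^2}}{\sqrt\pi}\int_{\mathbb R}e^{\sigma|s|}\|B_{\omega,z(s)}h\|e^{-s^2/2}ds\le2\sqrt2\,e^{\sigma^2}(2e^{2\sigma^2})^{1/2}q(h)=4e^{2\sigma^2}q(h).$$

Finally, if $x$ and $y$ are adjacent, we may assume that $y=x_1$. Then
$$\|b^\omega_x-b^\omega_y\|^2=(1-|z|^2)+|1-z|^2\le\frac{2|s|}n+\frac{4s^2}{n^2}.$$
Integration gives (4). $\square$

## 3. Main Result

In this section, except in Lemma 3.2, $G$ is the free group on two generators $a,b$. Let $c(x)$ be the total number of occurrences of the subwords $a^{-1}b$ and $b^{-1}a$ in the reduced word $x$. Note that $c(x^{-1})=c(x)$. For $\tau>0$ and $n\in\mathbb N$, put
$$\Psi_{\tau,n}(x)=\exp\Big(-\frac{\tau c(x)}n-\frac{|x|^2}{n^2}\Big).$$
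Balls in $G$ grow exponentially, so $\Psi_{\tau,n}\in\ell_2(G)$.

We first realize this function as a functional on a locally Hilbertian space. It is essential that the numerical constants below do not depend on $\tau$.

**Lemma 3.1.** *Let $\tau>0$. For every sufficiently large $n$, there is an invariant $(N,10)$-Hilbertian norm $p$ on $c_{00}(G)$, equivalent to $\|\cdot\|_2$, such that*
$$p(e_1)\le2,\qquad\|h\|_2\le p(h),\qquad|\langle h,\Psi_{\tau,n}\rangle|\le5p(h),\quad\forall h\in c_{00}(G).$$

*Proof.* Put $L=4e^{\tau^2/8}$ and choose an integer $m\ge L^2/\varepsilon_0$. Let $n\ge4\tau2^m$ and write $\Psi=\Psi_{\tau,n}$. We construct two Hilbertian seminorms and then combine them.

*Step 1: a seminorm for which $\Psi$ has small norm.* Let $A_x$ be the set of prefixes of $x$ which end in $a^{-1}b$ or $b^{-1}a$. Put
$$c'(x,y)=\|\mathbf 1_{A_x}-\mathbf 1_{A_y}\|_2^2.$$
Then $c'(x,1)=c(x)$. Write $x=wx'$ and $y=wy'$, where $w$ is the longest common prefix. We have
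$$c'(x,y)=(c(x)-c(w))+(c(y)-c(w)).$$
Both this number and $c(x^{-1}y)$ lie between $c(x')+c(y')$ and $c(x')+c(y')+2$. Thus $|c'(x,y)-c(x^{-1}y)|\le2$.

By Lemma 2.3, we may apply Lemma 2.4 to $\kappa=\exp(-\tau c'/n)$ with $\varepsilon=4\tau/n\le2^{-m}$. Taking $\sigma=0$, we get a Hilbertian seminorm $q_0$ with
$$q_0(e_x)=1,\qquad q_0(gh)^2\le25q_0(h)^2+2^{-m}\|h\|_1^2,\qquad|\langle h,\Psi\rangle|\le4q_0(h).\tag{3.1}$$

*Step 2: a seminorm for which translations are uniformly bounded.* For $v,x\in G$, let $\chi_v(x)$ be $1$ if $v^{-1}x$ begins with $a$, $-1$ if it begins with $b$, and $0$ otherwise. The number $(\chi_v(x)-\chi_v(y))^2$ is $0$, $1$ or $4$ according as the geodesic from $x$ to $y$ contains none, one or both of the edges $\{v,va\}$ and $\{v,vb\}$. The last case occurs for exactly $c(x^{-1}y)$ vertices $v$. Hence
$$\sum_v(\chi_v(x)-\chi_v(y))^2=d(x,y)+2c(x^{-1}y).$$
By Lemma 2.3, we may apply Lemma 2.4 with $\varepsilon=0$ to
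$$\kappa(x,y)=\exp\Big(-\frac\tau{2n}\big(d(x,y)+2c(x^{-1}y)\big)\Big).$$
Taking $\sigma=\tau/4$, we get a Hilbertian seminorm $q_1$ with $q_1(e_x)=1$, $q_1(gh)\le5q_1(h)$ and $|\langle h,\Psi\rangle|\le Lq_1(h)$. Put
$$Q(h)=\inf\{L^2q_1(h_1)^2+\|\Psi\|_2^2\|h_2\|_2^2:h=h_1+h_2\}.$$
Then $\sqrt Q$ is Hilbertian, and
$$Q(e_x)\le L^2,\quad Q(gh)\le25Q(h),\quad Q(h)\le\|\Psi\|_2^2\|h\|_2^2,\quad|\langle h,\Psi\rangle|^2\le2Q(h).\tag{3.2}$$

*Step 3: averaging.* For $j=0,\dots,m$, define
$$P_j(h)=\inf\{q_0(h_0)^2+2^{-j}\|h_0\|_1^2+Q(h-h_0):h_0\in c_{00}(G)\}.$$
Each $\sqrt{P_j}$ is a seminorm. From (3.1) and (3.2),
$$P_j\le Q,\qquad P_j(e_x)\le2,\qquad P_j(gh)\le25P_j(h),\qquad|\langle h,\Psi\rangle|^2\le18P_j(h).$$
The seminorms $q_0$ and $\sqrt Q$ satisfy the parallelogram law, while
$$\|h_0+h_0'\|_1^2+\|h_0-h_0'\|_1^2\le4(\|h_0\|_1^2+\|h_0'\|_1^2).$$
Therefore
$$P_j(h+h')+P_j(h-h')\le2P_{j-1}(h)+2P_{j-1}(h'),\quad 1\le j\le m.\tag{3.3}$$
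Put
$$P(h)=\frac1m\sum_{j=1}^mP_j(h)+L^{-2}Q(h)+\|h\|_2^2 .$$
Summing (3.3) and using $P_0\le Q\le L^2P$, we obtain
$$P(h+h')+P(h-h')\le2\Big(1+\frac{L^2}m\Big)\big(P(h)+P(h')\big).$$
By Lemma 2.2, the norm $\sqrt P$ is $(N,2)$-Hilbertian. It is equivalent to $\|\cdot\|_2$, and it satisfies $P(e_x)\le4$, $P(gh)\le25P(h)$ and $|\langle h,\Psi\rangle|^2\le18P(h)$. Hence
$$p(h)=\sup_{g\in G}\sqrt{P(gh)}$$
lies between $\sqrt P$ and $5\sqrt P$ and has all the required properties. $\square$

Let $G$ act on a set $V$ from the right. We give $V$ the distance $d(v,w)=\inf\{|g|:vg=w\}$, which may be infinite. We call $V$ *$\rho$-free* if $g\mapsto vg$ is injective on $G_\rho$ for every $v\in V$. In this case $d(v,vg)=|g|$ for $|g|\le\rho$. The next lemma transfers a norm from $G$ to such a set.

**Lemma 3.2.** *Let $G$ be a free group of finite rank. Let $p$ be an invariant $(N,B)$-Hilbertian norm on $c_{00}(G)$ which is equivalent to $\|\cdot\|_2$. Let $\psi\in c_{00}(G)$ satisfy $|\langle h,\psi\rangle|\le p(h)$ for all $h$. Then there is $\rho\in\mathbb N$ such that, for every $\rho$-free $G$-set $V$, the space $c_{00}(V)$ has an $(N,32B)$-Hilbertian norm with the following properties for all $v\in V$:*

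1. *$\|\sum_gh(g)e_{vg}\|\le2p(h)$ for all $h$ supported in $G_1$;*
2. *$|\sum_g\psi(g)u(vg)|\le\|u\|$ for all $u\in c_{00}(V)$.*

*Proof.* Multiplying $p$ and $\psi$ by the same constant, we may assume that $\|h\|_2\le p(h)\le\Lambda\|h\|_2$ for some $\Lambda\ge1$. We extend $p$ to $\ell_2(G)$.

*Step 1: choice of the parameters.* Given $r$, every sufficiently large $r'$ has the following property:
$$\operatorname{supp}h\subset G_r\ \text{ and }\ h'=h\text{ on }G_{r'}\quad\Longrightarrow\quad p(h')\ge\tfrac12p(h).\tag{3.4}$$
Indeed, suppose not. Then there are $h_i$ supported in $G_r$ and $h_i'$ equal to $h_i$ on $G_i$, with $p(h_i)=1$ and $p(h_i')<1/2$. Along a subsequence, $h_i\to h$ in norm and $h_i'\to h$ weakly in $\ell_2(G)$. This gives $1=p(h)\le1/2$, a contradiction.

Choose integers $2\le r_0<r_1<\cdots$ such that $\operatorname{supp}\psi\subset G_{r_0}$, $r_l\ge3r_{l-1}$, and (3.4) holds for each pair $(r_{l-1},r_l)$. Fix an integer $m\ge N\Lambda^4$ and put $t_0=1$. For $k=1,\dots,m$, choose successively integers $s_k,l_k$ and a number $t_k\in(0,t_{k-1})$ with
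$$s_k\ge Nt_{k-1}^{-2},\qquad l_k\ge\Lambda^2s_k^2,\qquad\Lambda\big(s_k|G_{r_{l_k}}|\big)^{1/2}t_k\le1.\tag{3.5}$$
Put $\rho=\max_kr_{l_k+1}$. None of these numbers depends on $V$.

*Step 2: definition of the norm.* Let $V$ be $\rho$-free. For $1\le k\le m$, $1\le l\le l_k$, $v\in V$ and $u\in c_{00}(V)$, define
$$p_{v,l}(u)=\inf\{p(h):h(g)=u(vg)\text{ for all }g\in G_{r_l}\},$$
$$S_{k,l}(u)=\sup_Z\Big(\sum_{v\in Z}p_{v,l}(u)^2\Big)^{1/2}.$$
The supremum is over the *admissible* sets $Z\subset V$, those which have at most $s_k$ points, at mutual distances greater than $3r_l$. Both expressions are seminorms in $u$. The balls of radius $r_l$ about the points of an admissible set are disjoint. Hence, by (3.5),
$$S_{k,l}(u)\le\Lambda\|u\|_2,\qquad S_{k,l}(u)\le t_k^{-1}\|u\|_\infty.\tag{3.6}$$
Give the pair $(k,l)$ the weight $\pi_{k,l}=1/(ml_k)$. The weights have sum one. Define
$$\|u\|^2=\|u\|_2^2+\sum_{k,l}\pi_{k,l}S_{k,l}(u)^2 .$$
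For every $(k,l)$ we have $|\sum_g\psi(g)u(vg)|\le p_{v,l}(u)\le S_{k,l}(u)$. This proves (2).

We shall use the following consequence of the invariance of $p$:
$$h(g)=u(vg)\text{ on }G_{r_{l+1}}\ \text{ and }\ d(v',v)\le2r_l\quad\Longrightarrow\quad p_{v',l}(u)\le p(h).\tag{3.7}$$
To see it, write $v=v'g_0$ with $|g_0|\le2r_l$. For $|g|\le r_l$ we have $|g_0^{-1}g|\le r_{l+1}$, so $(g_0h)(g)=u(v'g)$.

Now let $u=\sum_gh(g)e_{vg}$ with $h$ supported in $G_1$. Then $u(vg)=h(g)$ on $G_\rho$. Since $2r_l+2\le3r_l$, at most one point of an admissible set lies within distance $r_l$ of the support of $u$, and the other points contribute zero. Thus (3.7) gives $S_{k,l}(u)\le p(h)$. As $\|u\|_2=\|h\|_2\le p(h)$, we obtain (1).

*Step 3: functions with small support.* Let $A\subset V$ have at most $s_k$ points, and suppose that
$$d(v,w)\notin(r_{l-1},r_{l+1}],\quad\forall v,w\in A.\tag{3.8}$$
We claim that $S_{k,l}$ is $(N,2B)$-Hilbertian on the functions supported in $A$.

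By (3.8), the relation $d(v,w)\le r_{l-1}$ is an equivalence relation on $A$. Choose a point $v_i$ in each class. For $u$ supported in $A$, put $h_i(g)=u(v_ig)$ on $G_{r_{l-1}}$ and $h_i=0$ elsewhere. Then $h_i$ depends linearly on $u$. By (3.8) and $\rho$-freeness, the equality $h_i(g)=u(v_ig)$ holds on all of $G_{r_{l+1}}$.

A ball of radius $r_l$ meets at most one class. Since $2r_l+r_{l-1}\le3r_l$, each class meets at most one of the balls of radius $r_l$ about the points of an admissible set. Hence (3.7) gives $S_{k,l}(u)^2\le\sum_ip(h_i)^2$.

On the other hand, the set of the points $v_i$ is admissible, and (3.4) gives $p_{v_i,l}(u)\ge p(h_i)/2$. Thus
$$\frac12\Big(\sum_ip(h_i)^2\Big)^{1/2}\le S_{k,l}(u)\le\Big(\sum_ip(h_i)^2\Big)^{1/2}.$$
The claim follows from (P1) and (P2).

*Step 4: arbitrary subspaces.* Let $W\subset c_{00}(V)$ have dimension at most $N$. Take an $\ell_2$-orthonormal basis $(u_i)$ of $W$ and put $\theta(v)=(\sum_iu_i(v)^2)^{1/2}$. Then
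$$\sum_v\theta(v)^2\le N,\qquad|u(v)|\le\theta(v)\|u\|_2,\quad\forall u\in W.$$
Let $A_k=\{\theta>t_{k-1}\}$ and $I_k=\{t_k<\theta\le t_{k-1}\}$. By (3.5), $A_k$ has at most $s_k$ points. Call $(k,l)$ *good* if
$$\sum_{v\in I_k}\theta(v)^2\le\Lambda^{-2}$$
and (3.8) holds for $A=A_k$.

The sets $I_k$ are disjoint, so the first condition fails for at most $N\Lambda^2$ values of $k$. Each pair of points violates (3.8) for at most two values of $l$. Thus, for each $k$, the second condition fails for at most $s_k^2$ values of $l$. By the choice of $m$ and $l_k$, the pairs which are not good have total weight at most $2\Lambda^{-2}$.

If $(k,l)$ is good and $u\in W$, then (3.6) gives
$$|S_{k,l}(u)-S_{k,l}(u\mathbf 1_{A_k})|\le S_{k,l}(u\mathbf 1_{I_k})+S_{k,l}(u\mathbf 1_{\{\theta\le t_k\}})\le2\|u\|_2 .$$
Define
$$\|u\|_W^2=\|u\|_2^2+\sum_{(k,l)\text{ good}}\pi_{k,l}S_{k,l}(u\mathbf 1_{A_k})^2 .$$
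By Step 3 and (P1), this norm is $(N,2B)$-Hilbertian. For $u\in W$, Minkowski's inequality yields
$$\big|\|u\|-\|u\|_W\big|\le(4+2\Lambda^{-2}\Lambda^2)^{1/2}\|u\|_2\le3\|u\|_2 .$$
Both norms dominate $\|u\|_2$, so $\frac14\|u\|_W\le\|u\|\le4\|u\|_W$ on $W$. Since $W$ was arbitrary, $\|\cdot\|$ is $(N,32B)$-Hilbertian. $\square$

We next derive from (1.2) an inequality which these norms will violate. Given $K\ge1$, put $\beta=1/(2K)$ and
$$\mu_k=\frac{1+\beta}{2+\beta}\cdot\begin{cases}2^{-k},&k\ge0,\\(-\beta)^{|k|},&k<0.\end{cases}$$
Then
$$\sum_{k\in\mathbb Z}\mu_k=1,\qquad\sum_{k<0}\mu_k=-\gamma,\quad\text{where }\gamma=\frac\beta{2+\beta}>0.\tag{3.9}$$
Define $\nu_n\in\ell_1(G)$ by
$$\nu_n(a^{k_1}b\,a^{k_2}b\cdots a^{k_n}b)=\mu_{k_1}\cdots\mu_{k_n},\qquad k_1,\dots,k_n\in\mathbb Z,$$
and $\nu_n=0$ elsewhere. The words displayed here are reduced and distinct.

**Lemma 3.3.** *Let $f$ be a Gâteaux differentiable convex function on a Banach space $E$ which satisfies (1.2). Let $V$ be a finite $G$-set and let $u:V\to E$. Then*
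$$\sum_{v\in V}f\Big(\sum_g\nu_n(g)u(vg)\Big)\le\sum_{v\in V}f(u(v)),\quad\forall n\in\mathbb N.$$

*Proof.* Put $(R_gu)(v)=u(vg)$, so that $R_gR_{g'}=R_{gg'}$. Let $T=\sum_k\mu_kR_a^k$. Expanding in geometric series, we see that
$$T=\frac{1+\beta}2\Big(I-\frac12R_a\Big)^{-1}(I+\beta R_a^{-1})^{-1}.$$
Hence $w=Tu$ satisfies
$$(1+\beta)(u-w)=(w-R_aw)-K^{-1}(w-R_a^{-1}w).$$
Since $v\mapsto va$ is a permutation of $V$, we have
$$\begin{aligned}\sum_v\langle w(v)-w(va),f'(w(v))\rangle&=\sum_vD_f(w(va),w(v)),\\ \sum_v\langle w(v)-w(va^{-1}),f'(w(v))\rangle&=\sum_vD_f(w(v),w(va)).\end{aligned}$$
It follows from (1.2) that $\sum_v\langle u(v)-w(v),f'(w(v))\rangle\ge0$. By convexity,
$$\sum_vf(w(v))\le\sum_vf(u(v)).$$
Thus $T$ does not increase the sum of the values of $f$, and $R_b$ preserves it. Since $(TR_b)^n=\sum_g\nu_n(g)R_g$, the lemma follows. $\square$

**Lemma 3.4.** *Let $\ell=\sum_k\mu_k(1+|k|)$. For every $\tau>0$,*
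$$\lim_{n\to\infty}\langle\nu_n,\Psi_{\tau,n}\rangle=e^{\gamma\tau-\ell^2}.$$

*Proof.* If $g=a^{k_1}b\cdots a^{k_n}b$, then $|g|=\sum_j(1+|k_j|)$, and $c(g)$ is the number of negative $k_j$. From the formula $e^{-t^2}=\pi^{-1/2}\int e^{-s^2+2ist}ds$, we get
$$\langle\nu_n,\Psi_{\tau,n}\rangle=\frac1{\sqrt\pi}\int_{\mathbb R}e^{-s^2}\Theta_n(s)^n\,ds,$$
where
$$\Theta_n(s)=\sum_k\mu_k\exp\Big(\frac{2is(1+|k|)-\tau\mathbf 1_{\{k<0\}}}n\Big).$$
We have $\sum_k|\mu_k|(1+|k|)<\infty$, and $|e^w-1|\le|w|$ for $\operatorname{Re}w\le0$. Hence, by (3.9),
$$n|\Theta_n(s)-1|\le M(|s|+\tau),\qquad n(\Theta_n(s)-1)\to2is\ell+\gamma\tau,$$
with $M$ independent of $n$ and $s$. Therefore $|\Theta_n(s)^n|\le e^{M(|s|+\tau)}$ and $\Theta_n(s)^n\to e^{2is\ell+\gamma\tau}$. Dominated convergence gives the result. $\square$

**Theorem 3.5.** *There is a separable, uniformly convex and uniformly smooth Banach space $E$ with the following property. If $f:E\to\mathbb R$ is continuous, convex, coercive and Gâteaux differentiable, then $D_f$ is not quasi-symmetric. In particular, $\phi$ is not quasi-symmetric for any equivalent smooth norm on $E$.*

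*Proof.* Fix $j\in\mathbb N$ and define $\mu_k$, $\gamma$, $\ell$ and $\nu_n$ with $K=j$. Choose $\tau$ with $e^{\gamma\tau-\ell^2}>6j$. By Lemma 3.4, we can choose $n$ so large that Lemma 3.1 provides a norm $p$ and that $\Psi=\Psi_{\tau,n}$ satisfies $\langle\nu_n,\Psi\rangle>6j$. Then choose $r$ so large that
$$\sum_{|g|>r}\Psi(g)^2\le1,\qquad\frac16\sum_{|g|\le r}\nu_n(g)\Psi(g)-\sum_{|g|>r}|\nu_n(g)|>j.\tag{3.10}$$
The function $\psi=\frac16\Psi\mathbf 1_{G_r}$ satisfies
$$|\langle h,\psi\rangle|\le\tfrac16\big(5p(h)+\|h\|_2\big)\le p(h).$$

Take $\rho\ge r$ as in Lemma 3.2. Free groups are residually finite, so $G$ has a finite quotient group $V_j$ which is $\rho$-free. Let $X_j$ be $\mathbb R^{V_j}$ with the norm of Lemma 3.2. This norm is $(N,320)$-Hilbertian, and $\|e_v\|\le4$ for all $v$.

Fix $v\in V_j$. The functional in Lemma 3.2(2) takes the value $\psi(g)$ at $e_{vg}$ when $|g|\le r$, and a value in $[0,1]$ at every other unit vector. Hence (3.10) gives
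$$\Big\|\sum_g\nu_n(g)e_{vg}\Big\|>j,\quad\forall v\in V_j.\tag{3.11}$$

Let $E$ be the $\ell_2$-sum of the spaces $X_j$. It is separable, and it is superreflexive by (P1) and Lemma 2.1. The asserted property does not depend on the choice of an equivalent norm. By Theorem 1.1, it is therefore enough to verify it for the norm of the $\ell_2$-sum.

Suppose that $f$ is as in the statement and satisfies (1.2). By continuity at $0$, coercivity and convexity, there are $\delta,\alpha,M>0$ such that
$$f(x)\le M\ \text{ for }\|x\|\le4\delta,\qquad f(x)\ge\alpha\|x\|-M\ \text{ for all }x\in E.$$
For every integer $j\ge K$, inequality (1.2) also holds with the constant $j$. Apply Lemma 3.3 to the mapping $u(v)=\delta e_v$ of $V_j$ into $X_j\subset E$. Using (3.11) and dividing by $|V_j|$, we get
$$\alpha\delta j-M\le M.$$
This is false for large $j$, and the theorem is proved. $\square$

## 4. Applications

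We first explain what Theorem 3.5 means for demigeneralized mappings. For a mapping $U$ in a smooth, strictly convex and reflexive Banach space and for $0<\lambda<1$, put
$$U_\lambda=J^{-1}\big((1-\lambda)J+\lambda JU\big).$$
These are the averages used in [18], and $F(U_\lambda)=F(U)$. A mapping $U$ with a fixed point is $0$-demigeneralized exactly when $\phi(q,Ux)\le\phi(q,x)$ for all $x$ and all $q\in F(U)$. We shall use the identity
$$2\langle x-y,Jx-Jy\rangle=\phi(x,y)+\phi(y,x).\tag{4.1}$$

**Theorem 4.1.** *For a smooth, strictly convex and reflexive Banach space $E$, the following are equivalent:*

1. *$\phi$ is quasi-symmetric;*
2. *for every $\eta\in(0,1)$ there is $\lambda\in(0,1)$ such that $U_\lambda$ is $0$-demigeneralized for every $\eta$-demigeneralized mapping $U$;*
3. *there are $\eta,\lambda\in(0,1)$ such that $U_\lambda$ is $0$-demigeneralized for every $\eta$-demigeneralized mapping $U:E\to E$;*
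4. *there is $\eta<0$ such that the generalized projection onto every nonempty closed convex subset of $E$ is $\eta$-demigeneralized.*

*If (1) holds with the constant $K$, then every $\lambda\in(0,(1-\eta)^K]$ works in (2).*

*Proof.* Given $x,y\in E$, put $x_\lambda=J^{-1}((1-\lambda)Jx+\lambda Jy)$ and $h(\lambda)=\phi(x,x_\lambda)$. The function $h$ is convex, and it is differentiable because $E^*$ is smooth. By (4.1),
$$\lambda h'(\lambda)=2\langle x_\lambda-x,Jx_\lambda-Jx\rangle=h(\lambda)+\phi(x_\lambda,x).\tag{4.2}$$

Assume (1). Then $\lambda h'(\lambda)\ge(1+1/K)h(\lambda)$, and hence
$$h(\lambda)\le\lambda^{1+1/K}h(1),\quad 0<\lambda\le1.\tag{4.3}$$
Let $U$ be $\eta$-demigeneralized, let $q\in F(U)$ and take $y=Ux$. If $\lambda\le(1-\eta)^K$, then
$$2\langle x-q,Jx-JU_\lambda x\rangle\ge\lambda(1-\eta)h(1)\ge h(\lambda)=\phi(x,U_\lambda x).$$
This proves (2). Clearly (2) implies (3).

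Assume (3) and let $x\ne y$. Since $Jx\neq Jy$, there is $q\ne x$ with
$$2\langle x-q,Jx-Jy\rangle=(1-\eta)\phi(x,y).$$
Define $Ux=y$ and $Uz=q$ for $z\ne x$. Then $F(U)=\{q\}$, and $U$ is $\eta$-demigeneralized by (4.1). From (3), the convexity of $h$ and (4.2), we get
$$\lambda(1-\eta)h(1)\ge h(\lambda)\ge h(1)-(1-\lambda)h'(1)=\lambda h(1)-(1-\lambda)\phi(y,x).$$
Thus $\lambda\eta\,\phi(x,y)\le(1-\lambda)\phi(y,x)$, which gives (1).

Finally, generalized projections are $(0,1)$-demigeneralized [18, Section 3]. Hence (1) gives (4) with $\eta=-1/K$. Conversely, applying (4) to the set $\{y\}$ and using (4.1), we get $\phi(y,x)\ge|\eta|\phi(x,y)$. $\square$

**Remark.** Suppose that (1) holds. Take $\|x\|=\|y^*\|=1$ and $Jy=Jx+y^*$ in (4.3). Then
$$\|Jx+\lambda y^*\|^2\le1+2\lambda\langle x,y^*\rangle+9\lambda^{1+1/K},\quad 0<\lambda\le1.$$
Thus $E^*$ is uniformly smooth. Since $\phi_{E^*}(Jy,Jx)=\phi_E(x,y)$, the same argument applies with $E$ and $E^*$ interchanged. Hence $E$ is uniformly convex and uniformly smooth.

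Theorems 3.5 and 4.1 give the following result at once.

**Corollary 4.2.** *Give the space $E$ of Theorem 3.5 any equivalent smooth and strictly convex norm. For all $\eta,\lambda\in(0,1)$, there is an $\eta$-demigeneralized mapping $U:E\to E$, not necessarily continuous, such that $U_\lambda$ is not $0$-demigeneralized. Moreover, for every $\eta<0$, some generalized projection in $E$ is not $\eta$-demigeneralized.*

We now turn to graphs. A sequence of finite connected graphs $\Gamma_i$, with their path metrics, *embeds coarsely* into a Banach space $E$ if there are mappings $\Phi_i:\Gamma_i\to E$ with a common Lipschitz constant such that
$$\lim_{t\to\infty}\ \inf\{\|\Phi_i(v)-\Phi_i(w)\|:i\in\mathbb N,\ v,w\in\Gamma_i,\ d(v,w)\ge t\}=\infty.$$
The girth of a graph is the length of its shortest cycle.

**Theorem 4.3.** *Let $\{\Gamma_i\}$ be a sequence of finite connected simple graphs with uniformly bounded degrees and with girth tending to infinity. Then $\{\Gamma_i\}$ embeds coarsely into a separable, uniformly convex and uniformly smooth Banach space.*

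*Proof.* Let $\Delta$ bound the degrees. Colour the edges of $\Gamma_i$ with $2\Delta$ colours so that adjacent edges have different colours, and orient them arbitrarily. Attach infinite trees so that every vertex has exactly one incoming and one outgoing edge of each colour. The resulting vertex set $V_i$ carries a right action of the free group $G$ of rank $2\Delta$. No cycle has been added, and distances in $\Gamma_i$ are unchanged. In particular, $V_i$ is $\rho$-free as soon as the girth of $\Gamma_i$ exceeds $2\rho$.

Fix $n\in\mathbb N$. Let $q$ be given by Lemma 2.4 with $\kappa\equiv1$ and $\varepsilon=0$, and let $\Psi(x)=\exp(-|x|^2/n^2)$. Put
$$P(h)=\inf\{q(h_1)^2+\|\Psi\|_2^2\|h_2\|_2^2:h=h_1+h_2\}+\frac1n\|h\|_2^2,$$
$$p(h)=\sup_{g\in G}\sqrt{P(gh)}.$$
The norm $\sqrt P$ is Hilbertian and $\sqrt P\le p\le5\sqrt P$. Thus $p$ is an invariant $(N,5)$-Hilbertian norm, equivalent to $\|\cdot\|_2$. Lemma 2.4 gives
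$$|\langle h,\Psi\rangle|\le5p(h),\qquad p(e_1-e_g)^2\le\frac8n\ \text{ for }|g|=1.$$
For large $r$, the function $\psi=\frac16\Psi\mathbf 1_{G_r}$ satisfies $|\langle h,\psi\rangle|\le p(h)$.

Apply Lemma 3.2, taking $\rho\ge r$. For all sufficiently large $i$, say $i\ge i(n)$, we obtain an $(N,160)$-Hilbertian norm $\|\cdot\|_{i,n}$ on $c_{00}(V_i)$. Parts (1) and (2) of that lemma give, respectively,
$$\|e_v-e_w\|_{i,n}\le\frac6{\sqrt n}\quad\text{if }d(v,w)=1,\tag{4.4}$$
$$\|e_v-e_w\|_{i,n}\ge\frac{1-e^{-1}}6>\frac1{10}\quad\text{if }d(v,w)\ge n.\tag{4.5}$$

Let $\mathcal J_i=\{j\in\mathbb N:j\le i,\ i(4^j)\le i\}$. For $j\in\mathcal J_i$, let $X_{i,j}$ be $\mathbb R^{\Gamma_i}$ with the restriction of the norm $\|\cdot\|_{i,4^j}$. The $\ell_2$-sum $E$ of all the spaces $X_{i,j}$ is separable, and it is superreflexive by (P1) and Lemma 2.1.

Let $\Phi_i(v)\in E$ have the coordinate $e_v$ in $X_{i,j}$ for each $j\in\mathcal J_i$, and all other coordinates zero. By (4.4), the Lipschitz constant of $\Phi_i$ is at most $(\sum_{j\ge1}36\cdot4^{-j})^{1/2}<4$.

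Let $m\in\mathbb N$. We have $\{1,\dots,m\}\subset\mathcal J_i$ for all but finitely many $i$. Choose $t\ge4^m$ larger than the diameters of the exceptional graphs. If $v,w\in\Gamma_i$ and $d(v,w)\ge t$, then (4.5) gives
$$\|\Phi_i(v)-\Phi_i(w)\|\ge\sqrt m/10.$$
Hence the mappings $\Phi_i$ form a coarse embedding. It remains to renorm $E$ by Theorem 1.1. $\square$

An *expander* is a sequence of finite regular graphs of a fixed degree, with orders tending to infinity and a uniform spectral gap. It is a *super-expander* [12] if, for every uniformly convex space $E$, there is $M$ such that
$$\frac1{|\Gamma_i|^2}\sum_{v,w\in\Gamma_i}\|\Phi(v)-\Phi(w)\|^2\le\frac M{|\Gamma_i|}\sum_{d(v,w)=1}\|\Phi(v)-\Phi(w)\|^2\tag{4.6}$$
for all $i$ and all $\Phi:\Gamma_i\to E$.

A Banach space $E$ is *uniformly curved* [15] if, for every $\delta>0$, there is $\varepsilon>0$ with the following property: every finite matrix of norm at most $1$ on $\ell_1$ and on $\ell_\infty$, and of norm at most $\varepsilon$ on $\ell_2$, has norm at most $\delta$ on $\ell_2(E)$.

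**Corollary 4.4.** *No expander whose girth tends to infinity is a super-expander. In particular, there are expanders which are not super-expanders. Moreover, there is a uniformly convex Banach space which is not uniformly curved and whose unit ball is not uniformly homeomorphic to a subset of a Hilbert space.*

*Proof.* Insert the mappings of Theorem 4.3 into (4.6). The right side stays bounded. The degrees are bounded and the orders tend to infinity, so the proportion of pairs within any fixed distance tends to zero. Hence the left side tends to infinity. This proves the first assertion.

Expanders with girth tending to infinity exist, for example the Ramanujan graphs of [11]. An expander does not embed coarsely into a uniformly curved space [15], nor into a Banach space whose unit ball is uniformly homeomorphic to a subset of a Hilbert space [13]. The space which Theorem 4.3 provides for these graphs therefore has the stated properties. $\square$
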